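# Symmetry and strong convergence of the composition of two resolvents

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating resolvent method in a real Hilbert space converges weakly if the composition of the two resolvents has a fixed point, and strongly if both operators are also odd. We characterize, in terms of matrix coefficients, the groups of orthogonal operators that can replace $\{\mathrm{Id},-\mathrm{Id}\}$ in this statement. For every other group, we construct two intersecting invariant closed convex sets whose alternating projections fail to converge in norm. A group with relatively compact orbits qualifies exactly when its fixed subspace is finite-dimensional. The translation group of $L^2(\mathbb R^d)$ does not qualify.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 43A07.

**Keywords:** Alternating projections, amenable group, equivariant operator, monotone operator, resolvent, spectral gap, strong convergence.

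## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, with scalar product $\langle\cdot\mid\cdot\rangle$, and let $\mathcal G$ be a group of orthogonal operators (surjective linear isometries) on $\mathcal H$. An operator $A\colon\mathcal H\to2^{\mathcal H}$ is *equivariant* if $A\circ U=U\circ A$ for every $U\in\mathcal G$. Subdifferentials of invariant functions and normal cone operators of invariant sets are examples. Given maximal monotone operators $A$ and $B$ and $\gamma\in\left]0,+\infty\right[$, consider the iteration

$$x_0\in\mathcal H\quad\text{and}\quad(\forall n\in\mathbb N)\quad y_n=J_{\gamma B}x_n,\quad x_{n+1}=J_{\gamma A}y_n, \tag{1}$$

where $J_A=(\mathrm{Id}+A)^{-1}$. Bauschke, Combettes, and Reich [4, Theorem 3.3] showed that it converges weakly when $\operatorname{Fix}J_{\gamma A}J_{\gamma B}\ne\varnothing$. They also noted that, by [2], the convergence is strong when $A$ and $B$ are odd, whereas in general it is not [4, Remarks 3.4(ii) and 4.7(ii)].

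Oddness is equivariance under $\{\mathrm{Id},-\mathrm{Id}\}$. Our aim is to find out exactly how far this hypothesis can be relaxed within the class of orthogonal symmetries. Say that $\mathcal G$ *forces strong convergence* if the sequences in (1) converge strongly for every $\gamma$, every $x_0$, and all equivariant maximal monotone operators $A$ and $B$ such that $\operatorname{Fix}J_{\gamma A}J_{\gamma B}\neq\varnothing$. No symmetry is required of $x_0$ or of the limit.

We prove that $\mathcal G$ forces strong convergence if and only if it has no *ladder*. Roughly speaking, a ladder is a sequence of unit vectors whose orbits tend weakly to $0$ and whose autocorrelations are asymptotically nonnegative and increasing (Definition 3.1). The criterion applies to every group $\mathcal G$, and it has the following consequences.

- A group with relatively compact orbits forces strong convergence if and only if its fixed subspace is finite-dimensional.
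- For translation-equivariant operators on $\ell^2(\mathbb Z^d)$ with $\operatorname{Fix}J_{\gamma A}J_{\gamma B}\ne\varnothing$, iteration (1) converges in $\ell^p$ for every $p>2$. It may fail to converge in $\ell^2$, even for two projectors.
- A second countable locally compact group is amenable if and only if all its representations with a spectral gap force strong convergence.

Section 2 collects the tools. Section 3 shows that a failure of strong convergence produces a ladder. Section 4 builds counterexamples from an arbitrary ladder and derives the consequences above.

## 2 Auxiliary results

We write $P_C$ and $d_C$ for the projector onto, and the distance to, a nonempty closed convex set $C$. We also set $\operatorname{prox}_f=J_{\partial f}$, $\alpha^+=\max\{\alpha,0\}$, and $\operatorname{Fix}\mathcal G=\bigcap_{U\in\mathcal G}\operatorname{Fix}U$.

**Fact 2.1** [3, Chapters 4 and 5] *Let $T\colon\mathcal H\to\mathcal H$ be nonexpansive.*

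- (i) *$\operatorname{Fix}T$ is closed and convex.*
- (ii) *If $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $u\in\operatorname{Fix}T$.*
- (iii) *If $\operatorname{Fix}T\ne\varnothing$ and $T^{n+1}x_0-T^nx_0\to0$, then $(T^nx_0)_{n\in\mathbb N}$ converges weakly to a fixed point of $T$.*

**Fact 2.2** [4, Proposition 3.2 and Theorem 3.3] *If $\operatorname{Fix}J_{\gamma A}J_{\gamma B}\ne\varnothing$, then $x_{n+1}-x_n\to0$ in (1).*

A *representation* of a locally compact group $\Gamma$ is a strongly continuous homomorphism $s\mapsto U_s$ into the orthogonal group of a real Hilbert space. We apply to a representation the terminology introduced for its range $\mathcal G$. For a symmetric Radon probability measure $\mu$ on $\Gamma$, the operator $U_\mu=\int U_s\,d\mu(s)$ is a self-adjoint contraction. The representation has a *spectral gap* if $\|U_\mu\|<1$ for some such $\mu$. It is *mixing* if all the functions $s\mapsto\langle x\mid U_sy\rangle$ belong to $C_0(\Gamma)$. The left regular representation on $L^2(\Gamma)$ is denoted by $s\mapsto\lambda_s$.

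**Fact 2.3** (Kesten's criterion; see [7, Appendix G] and [14]) *A second countable locally compact group is amenable if and only if $\|\lambda_\mu\|=1$ for every symmetric Radon probability measure $\mu$.*

The next lemma lets one proximity operator imitate a succession of projectors.

**Lemma 2.4** *Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $\mathcal H$ containing $0$, and let $q_j\in K_j$ for $j\in\mathbb N$. Then there exist weights $\omega_j>0$ with $\sum_{j\ge1}\omega_j\le1$ and integers $k_j\ge1$ such that $f=\frac12\sum_{j\ge1}\omega_jd_{K_j}^2$ satisfies*

$$(\forall j\ge1)\quad\|\operatorname{prox}_f^{k_j}q_{j-1}-P_{K_j}q_{j-1}\|\le2^{-j-2}. \tag{2}$$

*The function $f$ is convex, it has a $1$-Lipschitz gradient, and $\operatorname{Argmin}f=\bigcap_jK_j$.*

*Proof.* Set $c_j=P_{K_j}q_{j-1}$ and $\omega_1=1/2$. Given $\omega_j$, choose $k_j$ and then $\omega_{j+1}\in\left]0,\omega_j/2\right]$ so that

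$$(1+\omega_j)^{-k_j}\|q_{j-1}-c_j\|\le2^{-j-3}\quad\text{and}\quad2\omega_{j+1}k_j\|q_{j-1}\|\le2^{-j-3}. \tag{3}$$

Since $d_{K_j}\le\|\cdot\|$, the series for $f$ and for $\nabla f=\sum_j\omega_j(\mathrm{Id}-P_{K_j})$ converge uniformly on bounded sets. This gives the last assertion.

Fix $j$ and put $z_k=c_j+(1+\omega_j)^{-k}(q_{j-1}-c_j)$. Then $z_k\in K_{j-1}$, $P_{K_j}z_k=c_j$, and $\|z_k\|\le\|q_{j-1}\|$. Therefore

$$z_{k+1}+\nabla f(z_{k+1})=z_k+\sum_{i>j}\omega_i(z_{k+1}-P_{K_i}z_{k+1}).$$

As $\operatorname{prox}_f$ is nonexpansive, $\|\operatorname{prox}_fz_k-z_{k+1}\|\le2\omega_{j+1}\|q_{j-1}\|$. Adding these errors over $k<k_j$ and using (3) yields (2). $\square$

## 3 The composition of two equivariant resolvents

### 3.1 Ladders

For $x,y\in\mathcal H$ and a bounded linear operator $U$, set

$$\varphi_x(U)=\langle x\mid Ux\rangle\quad\text{and}\quad[x,y]=\sup_{V\in\mathcal G}|\langle x\mid Vy\rangle|.$$

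The bracket is symmetric, it is a $\mathcal G$-invariant seminorm in each variable, and $[x,y]\le\|x\|\|y\|$.

**Definition 3.1** A bounded sequence $(z_n)_{n\in\mathbb N}$ is *$\mathcal G$-null* if $[v,z_n]\to0$ for every $v\in\mathcal H$. A *ladder* is a $\mathcal G$-null sequence $(e_n)_{n\in\mathbb N}$ of unit vectors such that, for some sequence $\varepsilon_n\to0$,

$$(\forall n\in\mathbb N)(\forall m\ge n)(\forall U\in\mathcal G)\quad\varphi_{e_m}(U)\ge\varphi_{e_n}(U)^+-\varepsilon_n. \tag{4}$$

Every $\mathcal G$-null sequence converges weakly to $0$. An orthonormal sequence in $\operatorname{Fix}\mathcal G$ is a ladder.

**Lemma 3.2**

- (i) *A subsequence of a ladder is a ladder. A ladder for the restriction of $\mathcal G$ to a closed invariant subspace is a ladder for $\mathcal G$.*
- (ii) *Inequality (4) extends to every $U$ in the closure of $\mathcal G$ for the weak operator topology. Passing to this closure does not change the bracket.*
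- (iii) *Suppose that $(z_n)_{n\in\mathbb N}$ is $\mathcal G$-null and satisfies (4) for some $\varepsilon_n\to0$, that $\|z_n\|\to r>0$, and that $z_n'-z_n\to0$. Then a tail of $(z_n'/\|z_n'\|)_{n\in\mathbb N}$ is a ladder.*

*Proof.* (i) and (ii) follow from the definitions. For (iii), note that $z_n'/\|z_n'\|-z_n/r\to0$ and that $|\varphi_x-\varphi_y|\le(\|x\|+\|y\|)\|x-y\|$ on $\mathcal G$. $\square$

### 3.2 Asymptotic behavior

In this subsection, $T\colon\mathcal H\to\mathcal H$ is nonexpansive and equivariant, $F=\operatorname{Fix}T\ne\varnothing$, and $x_n=T^nx_0$ satisfies $x_{n+1}-x_n\to0$. By Fact 2.1(iii), $x_n\rightharpoonup\bar x\in F$. Set $z_n=x_n-\bar x$ and let $r$ be the limit of the nonincreasing sequence $(\|z_n\|)_{n\in\mathbb N}$.

We first show that weak convergence is automatically uniform over the group.

**Proposition 3.3** *The sequence $(z_n)_{n\in\mathbb N}$ is $\mathcal G$-null.*

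*Proof.* Let $K$ be a nonempty intersection of $F$ with a closed ball. Then $K$ is weakly compact. On $K$, the functions

$$p\mapsto\|x_n-p\|^2-\|\bar x-p\|^2=\|z_n\|^2+2\langle z_n\mid\bar x-p\rangle$$

are weakly continuous and decrease pointwise to the constant $r^2$. By Dini's theorem they converge uniformly. Hence

$$\sup_{p\in K}|\langle z_n\mid p\rangle|\to0. \tag{5}$$

Suppose that $|\langle v\mid U_kz_{n_k}\rangle|\ge c>0$, where $v\in\mathcal H$, $U_k\in\mathcal G$, and $n_k\to+\infty$. After extracting a subsequence, $U_kx_{n_k}\rightharpoonup p$ and $U_k\bar x\rightharpoonup q$, so that $|\langle v\mid p-q\rangle|\ge c$. The set $F$ is invariant and weakly closed, so $q\in F$. Moreover, $(\mathrm{Id}-T)U_kx_{n_k}=U_k(x_{n_k}-x_{n_k+1})\to0$, so $p\in F$ by Fact 2.1(ii). Thus $U_k^{-1}p$ and $U_k^{-1}q$ stay in a bounded subset of $F$, and (5) gives

$$\|p-q\|^2=\lim_k\langle U_kz_{n_k}\mid p-q\rangle=\lim_k\langle z_{n_k}\mid U_k^{-1}p-U_k^{-1}q\rangle=0.$$

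This is a contradiction. $\square$

**Theorem 3.4** *Under the assumptions of this subsection, either $x_n\to\bar x$ or $(z_n/\|z_n\|)_{n\in\mathbb N}$ is a ladder. In particular, a group without a ladder forces strong convergence.*

*Proof.* Assume that $r>0$. For $k,l\in\mathbb N$ and $U\in\mathcal G$, expansion of the square gives

$$\|x_k-Ux_l\|^2=\|\bar x-U\bar x\|^2+2r^2-2\langle z_k\mid Uz_l\rangle+R_{k,l}(U), \tag{6}$$

where

$$|R_{k,l}(U)|\le(\|z_k\|^2-r^2)+(\|z_l\|^2-r^2)+4[\bar x,z_k]+4[\bar x,z_l].$$

By Proposition 3.3, there are numbers $\eta_n>0$ tending to $0$ such that $|R_{k,l}|\le\eta_n$ on $\mathcal G$ whenever $k,l\ge n$. Since $T$ is nonexpansive and equivariant, $\|x_n-Ux_{n+i}\|$ is nonincreasing in $n$. Consequently, (6) yields

$$(\forall m\ge n)(\forall i\in\mathbb N)(\forall U\in\mathcal G)\quad\langle z_m\mid Uz_{m+i}\rangle\ge\langle z_n\mid Uz_{n+i}\rangle-\eta_n. \tag{7}$$

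For $i=0$, this reads $\varphi_{z_m}\ge\varphi_{z_n}-\eta_n$.

Next, fix $n$ and use Proposition 3.3 to choose $i$ with $[z_n,z_{n+i}]\le\eta_n$. Then (7) implies that

$$(\forall m\ge n)(\forall U\in\mathcal G)\quad\varphi_{z_m}(U)\ge-2\eta_n-\|z_0\|\|x_{m+i}-x_m\|.$$

Letting $m\to+\infty$ and then $n\to+\infty$, we obtain $\liminf_m\inf_{\mathcal G}\varphi_{z_m}\ge0$. Together with the case $i=0$, this shows that $(z_n)_{n\in\mathbb N}$ satisfies (4) for some $\varepsilon_n\to0$. Now apply Lemma 3.2(iii).

For the last assertion, take $T=J_{\gamma A}J_{\gamma B}$, which is equivariant when $A$ and $B$ are. Then use Fact 2.2 and the continuity of $J_{\gamma B}$. $\square$

**Remark 3.5**

- (i) If $-\mathrm{Id}\in\mathcal G$, then (4) is impossible, and we recover the theorem of Baillon, Bruck, and Reich [2] on odd operators in Hilbert space. See also Bruck [10] for even functions. The monotonicity of $\|x_n-Ux_{n+i}\|$ is used with $U=-\mathrm{Id}$ in the classical proof [3, Chapter 5]. The relaxations of oddness and evenness known to us, such as [9, 16, 19], are inequalities that still involve the reflection $x\mapsto-x$.
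- (ii) Weak convergence that is uniform over a group of isometries is a standard notion in concentration compactness [18].

### 3.3 Applications

Denote by $\|\cdot\|_{\mathrm{ess}}$ the distance to the compact operators.

**Theorem 3.6** *Let $s\mapsto U_s$ be a representation of a locally compact group $\Gamma$. If $\|U_\mu\|_{\mathrm{ess}}<\|\lambda_\mu\|$ for some symmetric Radon probability measure $\mu$, then the representation has no ladder. It therefore forces strong convergence.*

*Proof.* Let $(e_n)_{n\in\mathbb N}$ be a ladder and set $a=\|U_\mu\|_{\mathrm{ess}}$. Fix $n$ with $\varepsilon_n\le1/4$. The set $W=\{s\in\Gamma\mid\varphi_{e_n}(U_s)>3/4\}$ is an open neighborhood of the identity. By (4), $\liminf_m\varphi_{e_m}(U_s)$ is nonnegative on $\Gamma$ and at least $1/2$ on $W$. Since $e_m\rightharpoonup0$, Fatou's lemma gives

$$(\forall k\ge1)\quad\tfrac12\mu^{*2k}(W)\le\liminf_m\langle e_m\mid U_\mu^{2k}e_m\rangle\le a^{2k}.$$

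Choose a nonnegative $\xi\in C_c(\Gamma)$ with $\|\xi\|_2=1$ and $(\operatorname{supp}\xi)(\operatorname{supp}\xi)^{-1}\subset W$. Then

$$\|\lambda_\mu^k\xi\|_2^2=\int\langle\xi\mid\lambda_s\xi\rangle\,d\mu^{*2k}(s)\le\mu^{*2k}(W)\le2a^{2k}.$$

For each $\zeta\in C_c(\Gamma)$, the function $|\zeta|$ is dominated by a finite positive combination of right translates of $\xi$. Right translations are bounded on $L^2(\Gamma)$ and commute with $\lambda_\mu$, and $\lambda_\mu$ preserves positivity. Hence $\|\lambda_\mu^k\zeta\|_2=O(a^k)$, so the spectral measure of $\zeta$ for $\lambda_\mu$ is carried by $[-a,a]$. By density, $\|\lambda_\mu\|\le a$, contrary to the hypothesis. $\square$

The comparison with $\lambda_\mu$ through positivity is a classical device; see [8, 14, 17].

**Corollary 3.7** *The group $\mathcal G$ has no ladder, and thus forces strong convergence, in each of the following cases.*

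- (i) *All orbits of $\mathcal G$ are relatively compact and $\dim\operatorname{Fix}\mathcal G<+\infty$.*
- (ii) *$\mathrm{Id}-U$ is a Fredholm operator for some $U\in\mathcal G$.*

*Proof.* (i): The closure $\Gamma$ of $\mathcal G$ in the strong operator topology is a compact group. By Lemma 3.2(ii), it has the same ladders as $\mathcal G$. If $\mu$ is its Haar probability measure, then $U_\mu$ is the projector onto $\operatorname{Fix}\mathcal G$. Thus $\|U_\mu\|_{\mathrm{ess}}=0<1=\|\lambda_\mu\|$.

(ii): A ladder for $\mathcal G$ is one for the representation $k\mapsto U^k$ of $\mathbb Z$. Let $\mu$ give the masses $1/4$, $1/2$, $1/4$ to $-1$, $0$, $1$. Then

$$0\le U_\mu=\mathrm{Id}-\tfrac14(\mathrm{Id}-U)^*(\mathrm{Id}-U). \tag{8}$$

Since $\mathrm{Id}-U$ is bounded below on the orthogonal complement of its finite-dimensional kernel, $\|U_\mu\|_{\mathrm{ess}}<1=\|\lambda_\mu\|$. $\square$

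**Remark 3.8** For the rotations of $L^2(\mathbb T)$, the familiar Kolmogorov–Riesz argument already shows that the iterates are relatively compact. That argument does not apply to the mean-zero functions in $L^2(\mathbb T;\ell^2)$, which Corollary 3.7(i) covers.

The latter space also shows that the monotonicity in (4) is needed. It contains unit vectors $e_n$, lying in distinct coordinates of $\ell^2$, whose autocorrelation under rotation by $\theta$ is $\frac2n\sum_{k=1}^n(1-\frac k{n+1})\cos k\theta$. These vectors form a $\mathcal G$-null sequence, and positivity of the Fejér kernel gives $\varphi_{e_n}\ge-1/n$. Yet the space contains no ladder.

## 4 The composition of two equivariant proximity operators

We now prove the converse of Theorem 3.4. Along a sparse ladder, each $U\in\mathcal G$ has nearly the matrix of a diagonal operator with nondecreasing entries in $[0,1]$. Such an operator is an average of operators that delete initial coordinates. It will therefore suffice to build one example that is compatible with these deletions.

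### 4.1 A model in sequence space

For $\xi,\zeta\in\ell^1(\mathbb N)$, let $\langle\xi\mid\zeta\rangle$ be the $\ell^2$ scalar product and set

$$M(\xi,\zeta)=\sup_{k\in\mathbb N}\sum_{i\ge k}\xi(i)\zeta(i).$$

Then $M$ is sublinear in each variable and $0\le M(\xi,\zeta)\le\|\xi\|_2\|\zeta\|_2$. Given a ladder $(e_i)_{i\in\mathbb N}$ and a set $Z\subset\ell^1$, define

$$L\colon\ell^1\to\mathcal H\colon\xi\mapsto\sum_i\xi(i)e_i\quad\text{and}\quad K(Z)=\overline{\operatorname{conv}}\big(\{0\}\cup\{UL\zeta\mid U\in\mathcal G,\ \zeta\in Z\}\big).$$

The set $K(Z)$ is invariant, and $\|L\xi\|\le\|\xi\|_1$.

**Lemma 4.1** *Let $(\delta_i)_{i\in\mathbb N}$ be a nonincreasing sequence in $\left]0,+\infty\right[$. Every ladder has a subsequence with the following property. Suppose that $Z$ lies in the ball of $\ell^1$ with center $0$ and radius $3$, that $\zeta\in Z$, and that $\xi\in\ell^1$ satisfies*

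$$\|\xi\|_1\le2,\quad(\forall i<n)\ \ \xi(i)=0,\quad\langle\xi\mid\zeta\rangle=0,\quad(\forall\zeta'\in Z)\ \ M(\xi,\zeta')=0.$$

*Then $\|P_{K(Z)}L(\zeta+\xi)-L\zeta\|\le\delta_n$.*

*Proof.* Put $\eta_i=\delta_i^2/12$. Extract a subsequence for which (4) holds with $\varepsilon_i=\eta_i$ and $[e_i,e_k]\le\eta_k$ whenever $i<k$.

Fix $U\in\mathcal G$ and set $c_i=\inf_{m\ge i}\varphi_{e_m}(U)^+$ and $c_{-1}=0$. These numbers are nondecreasing and lie in $[0,1]$. By (4), $|c_i-\varphi_{e_i}(U)|\le\eta_i$. Hence every entry in row $i$ of the matrix $(\langle e_i\mid Ue_k\rangle)_{i,k}$ is within $\eta_i$ of the corresponding entry of $\operatorname{diag}(c_i)$. It follows that

$$(\forall\zeta'\in Z)\quad\Big|\langle L\xi\mid UL\zeta'\rangle-\sum_ic_i\xi(i)\zeta'(i)\Big|\le6\eta_n. \tag{9}$$

Since $M(\xi,\zeta')=0$, we have

$$\sum_ic_i\xi(i)\zeta'(i)=\sum_k(c_k-c_{k-1})\sum_{i\ge k}\xi(i)\zeta'(i)\le0.$$

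Thus $\langle L\xi\mid\cdot\rangle\le6\eta_n$ on $K(Z)$. For $U=\mathrm{Id}$, we have $c_i=1$ for all $i\in\mathbb N$, and (9) gives $\langle L\xi\mid L\zeta\rangle\ge-6\eta_n$.

Let $q=P_{K(Z)}L(\zeta+\xi)$. As $L\zeta\in K(Z)$, we have $\langle L\zeta+L\xi-q\mid L\zeta-q\rangle\le0$. Therefore $\|q-L\zeta\|^2\le\langle L\xi\mid q-L\zeta\rangle\le12\eta_n=\delta_n^2$. $\square$

We now describe the model. Split $\{1,2,\ldots\}$ into consecutive blocks $I_0,I_1,\ldots$ of lengths $N_n=2^{n+5}$. Name the canonical basis vectors of $\ell^1$, in their natural order,

$$u_0,\ u_1,\ (h_j)_{j\in I_0},\ u_2,\ (h_j)_{j\in I_1},\ u_3,\ (h_j)_{j\in I_2},\ \ldots \tag{10}$$

Set $p_0=u_0$ and $\rho_0=1$. If $j$ is the $i$th element of $I_n$, where $1\le i\le N_n$, set

$$\alpha_j=\frac{\pi}{2N_n},\quad\theta_j=i\alpha_j,\quad\rho_j=\rho_{j-1}\cos\alpha_j,\quad\sigma_j=\rho_{j-1}\sin\alpha_j,$$

and

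$$p_j=\rho_j(\cos\theta_j\,u_n+\sin\theta_j\,u_{n+1}),\quad v_j=\sin\theta_j\,u_n-\cos\theta_j\,u_{n+1}.$$

Thus $\|v_j\|_2=1$ and $\|p_j\|_2\le1$, and both vectors have $\ell^1$ norm at most $2$.

**Lemma 4.2** *For every $j\ge1$:*

- (i) *$p_{j-1}=p_j+\sigma_jv_j$ and $\langle v_j\mid p_j\rangle=0$.*
- (ii) *$M(v_j,p_k)=0$ for every $k\ge j$.*
- (iii) *$\rho_j\ge9/10$.*

*Proof.* (i): This follows from the subtraction formulas for sine and cosine.

(ii): Let $j\in I_n$. If $k\in I_n$, the possible tail sums are $\rho_k\sin(\theta_j-\theta_k)$, $-\rho_k\cos\theta_j\sin\theta_k$, and $0$. None is positive. If $k$ lies in a later block, the supports can meet only at the position of $u_{n+1}$, where the product of the coordinates is nonpositive.

(iii): $\rho_j\ge1-\frac12\sum_l\alpha_l^2=1-\pi^2/128$. $\square$

### 4.2 Asymptotic behavior

**Theorem 4.3** *Suppose that $\mathcal G$ has a ladder. Then there is a point $x_0\in\mathcal H$ for which the following hold.*

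- (i) *There are bounded invariant closed convex sets $C$ and $D$ in $\mathcal H$ such that $0\in C\cap D$ and $((P_CP_D)^nx_0)_{n\in\mathbb N}$ does not converge strongly.*
- (ii) *There is an invariant convex function $f\colon\mathcal H\to\mathbb R$ with a $1$-Lipschitz gradient such that $\operatorname{Argmin}f=\{0\}$ and $(\operatorname{prox}_f^nx_0)_{n\in\mathbb N}$ does not converge strongly.*

*Proof.* Set $\kappa_1=1/2$. Given $\kappa_j$, put $\beta_j=1/(1+\kappa_j^2)$. Choose an integer $m_j\ge1$ and then $\kappa_{j+1}\in\left]0,\kappa_j/2\right]$ so that

$$\beta_j^{m_j}\le2^{-j-4}\quad\text{and}\quad m_j\kappa_{j+1}\le2^{-j-4}. \tag{11}$$

The blocks are finite, so there is a positive nonincreasing sequence $(\delta_i)_{i\in\mathbb N}$ such that $\delta_i\le\kappa_{j+1}$ whenever $j\in I_n$ and $i$ is the position of $u_n$ in (10). Take a ladder as in Lemma 4.1. For vectors $\xi\in\operatorname{span}\{v_j,h_j\}$, the error in that lemma is then at most $\kappa_{j+1}$.

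Set $x_0=Lp_0$. In both parts we shall show that the nonexpansive operator $T$ being iterated satisfies

$$(\forall j\ge1)(\exists k_j\ge1)\quad\|T^{k_j}Lp_{j-1}-Lp_j\|\le2^{-j-1}. \tag{12}$$

This is enough. Indeed, (12) gives $\|T^{k_1+\cdots+k_j}x_0-Lp_j\|\le1/2$ for all $j$. For $j=\max I_n$ we have $p_j=\rho_ju_{n+1}$, and hence

$$\langle T^{k_1+\cdots+k_j}x_0\mid Lu_{n+1}\rangle\ge\tfrac9{10}-\tfrac12.$$

The unit vectors $Lu_{n+1}$ converge weakly to $0$, so $(T^nx_0)_{n\in\mathbb N}$ cannot converge strongly.

(i): For $j\ge1$ and $\tau\in[0,\sigma_j]$, define

$$r_j=\sum_{l>j}\kappa_lh_l,\quad a_j(\tau)=p_j+\tau v_j,\quad b_j(\tau)=a_j(\tau)+\kappa_j\tau h_j+r_j,\quad\nu_j=\kappa_jv_j-h_j.$$

By Lemma 4.2(i), $a_j(\tau)$ lies on the segment joining $p_j$ and $p_{j-1}$. Hence $\|a_j(\tau)\|_2\le1$, $\|a_j(\tau)\|_1\le2$, and $\|b_j(\tau)\|_1\le3$. Also, $\|r_j\|_1\le2\kappa_{j+1}$ and $\|\nu_j\|_1\le2$. Set

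$$C=K(\{a_k(\tau)\mid k\ge1,\ 0\le\tau\le\sigma_k\}),\quad D=K(\{b_k(\tau)\mid k\ge1,\ 0\le\tau\le\sigma_k\}).$$

We claim that, for all $j,k\ge1$ and all admissible $\tau$,

$$\langle h_j\mid a_j(\tau)\rangle=M(h_j,a_k(\tau))=0\quad\text{and}\quad\langle\nu_j\mid b_j(\tau)\rangle=M(\nu_j,b_k(\tau))=0. \tag{13}$$

Only the last equality needs an argument. By (10), a tail that omits the position of $h_j$ also omits the support of $v_j$, so its sum is $0$. Every other tail sum is at most $\kappa_jM(v_j,a_k(\tau))-\langle h_j\mid b_k(\tau)\rangle$. This quantity is nonpositive in each of three cases.

- If $k>j$, both terms vanish, the first by Lemma 4.2(ii) and sublinearity.
- If $k=j$, then $M(v_j,a_j(\tau))\le\tau$ and $\langle h_j\mid b_j(\tau)\rangle=\kappa_j\tau$.
- If $k<j$, then $M(v_j,a_k(\tau))\le1$ and $\langle h_j\mid b_k(\tau)\rangle=\kappa_j$.

This proves (13). Next, since $\beta_j(1+\kappa_j^2)=1$,

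$$a_j(\tau)+r_j=b_j(\beta_j\tau)+\kappa_j\beta_j\tau\,\nu_j\quad\text{and}\quad b_j(\tau)-r_j=a_j(\tau)+\kappa_j\tau h_j.$$

By (13), Lemma 4.1 applies to both right-hand sides. Projectors are nonexpansive and $\|Lr_j\|\le2\kappa_{j+1}$, so

$$\|P_DLa_j(\tau)-Lb_j(\beta_j\tau)\|\le3\kappa_{j+1}\quad\text{and}\quad\|P_CLb_j(\tau)-La_j(\tau)\|\le3\kappa_{j+1}.$$

Thus $T=P_CP_D$ satisfies $\|TLa_j(\tau)-La_j(\beta_j\tau)\|\le6\kappa_{j+1}$. Starting from $a_j(\sigma_j)=p_{j-1}$ and using (11), we obtain

$$\|T^{m_j}Lp_{j-1}-Lp_j\|\le6m_j\kappa_{j+1}+2\beta_j^{m_j}\le2^{-j-1},$$

which is (12).

(ii): Set $K_j=K(\{p_k\mid k\ge j\})$. These sets decrease, and $Lp_j\in K_j$. If $c\in\bigcap_jK_j$, then $\|c\|^2\le\sup_{k\ge j}[c,Lp_k]\to0$, because the ladder is $\mathcal G$-null. Hence $\bigcap_jK_j=\{0\}$.

Lemmas 4.1 and 4.2, with $\zeta=p_j$ and $\xi=\sigma_jv_j$, give

$$\|P_{K_j}Lp_{j-1}-Lp_j\|\le\kappa_{j+1}\le2^{-j-4}.$$

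Let $f$ be the function supplied by Lemma 2.4 for $q_j=Lp_j$. It is invariant because the sets $K_j$ are, and (2) shows that $T=\operatorname{prox}_f$ satisfies (12). $\square$

**Theorem 4.4** *For every group $\mathcal G$ of orthogonal operators on $\mathcal H$, the following are equivalent.*

- (i) *$\mathcal G$ has no ladder.*
- (ii) *If $T\colon\mathcal H\to\mathcal H$ is nonexpansive and equivariant, $\operatorname{Fix}T\ne\varnothing$, and $T^{n+1}x_0-T^nx_0\to0$, then $(T^nx_0)_{n\in\mathbb N}$ converges strongly.*
- (iii) *$\mathcal G$ forces strong convergence.*
- (iv) *Alternating projections onto any two intersecting invariant closed convex sets converge strongly from every starting point.*
- (v) *For every invariant convex function $f\colon\mathcal H\to\mathbb R$ with a $1$-Lipschitz gradient and a unique minimizer, the iterates of $\operatorname{prox}_f$ converge strongly from every starting point.*

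*Proof.* Theorem 3.4 and Fact 2.2 give (i)⇒(ii)⇒(iii). Items (iv) and (v) are special cases of (iii), obtained from two normal cone operators and from $(A,B,\gamma)=(\nabla f,0,1)$, respectively. Each implies (i) by Theorem 4.3. $\square$

**Remark 4.5** For the trivial group, the failure of strong convergence is due to Hundal [13] for projectors and to Güler [12], building on Baillon [1], for a proximity operator. The slow rotation through successive coordinate planes in section 4.1 is taken from this tradition; see also [5, 15]. Recent counterexamples treat Cesàro means of alternating projections [6] and the Douglas–Rachford algorithm [11]. What is added here is invariance under a prescribed group, which may have no nonzero fixed vector. It is obtained from the ordering (10) and Lemma 4.1.

### 4.3 Applications

**Corollary 4.6** *A group $\mathcal G$ with relatively compact orbits forces strong convergence if and only if $\dim\operatorname{Fix}\mathcal G<+\infty$.*

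*Proof.* An orthonormal sequence in $\operatorname{Fix}\mathcal G$ is a ladder. Apply Theorem 4.3 and Corollary 3.7(i). $\square$

For mixing representations, almost fixed vectors already produce a ladder.

**Theorem 4.7** *Let $s\mapsto U_s$ be a mixing representation of a noncompact second countable locally compact group $\Gamma$. If it has no spectral gap, then it has a ladder. If $\Gamma$ is amenable, the representation forces strong convergence if and only if it has a spectral gap.*

*Proof.* The second assertion follows from the first, Fact 2.3, and Theorems 3.6 and 4.3. We prove the first in three steps.

*Step 1: almost fixed vectors.* Let $\mu$ be a symmetric probability measure equivalent to Haar measure. Since $\|U_\mu\|=1$, there are unit vectors $w_n$ such that

$$\int\big(1-\varphi_{w_n}(U_s)\big)\,d(\mu*\mu)(s)=1-\|U_\mu w_n\|^2\to0.$$

Along a subsequence, $U_sw_n-w_n\to0$ for Haar-almost every $s$. The elements $s$ with this property form a subgroup with null complement, and hence all of $\Gamma$.

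*Step 2: $(w_n)_{n\in\mathbb N}$ is $\mathcal G$-null.* Otherwise there exist a unit vector $v$, a number $c>0$, and elements $t_n\in\Gamma$ such that $\langle w_n\mid U_{t_n}v\rangle\ge2c$ along a subsequence. Choose a compact symmetric neighborhood $W$ of the identity outside of which $|\varphi_v(U_s)|\le c^2/2$. Set

$$E_n=\{s\in\Gamma\mid\langle w_n\mid U_sv\rangle\ge c\}\quad\text{and}\quad Q_n=\{s\in\Gamma\mid\|U_sw_n-w_n\|\le c\}.$$

Then $Q_nt_n\subset E_n$, and each $s\in\Gamma$ eventually lies in $Q_n$. If $s_1,\ldots,s_N\in E_n$ and $s_i^{-1}s_k\notin W$ for $i\ne k$, then

$$N^2c^2\le\Big\|\sum_iU_{s_i}v\Big\|^2\le N+N^2c^2/2.$$

Taking a maximal such family, we see that $Q_nt_n$ is covered by at most $2/c^2$ left translates of $W$.

If $\Gamma$ is unimodular, this is impossible, since the Haar measure of $Q_nt_n$ tends to $+\infty$ by Fatou's lemma. Otherwise, let $\Delta$ be the modular function and choose $s$ with $\log\Delta(s)>2\max_W|\log\Delta|$. No left translate of $W$ contains two of the points $s^it_n$, $0\le i\le\lfloor2/c^2\rfloor$. These points eventually all lie in $Q_nt_n$, which is again impossible.

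*Step 3: construction of the ladder.* By Step 2, we may assume that $[w_i,w_k]\le2^{-i-k}$ for $i\ne k$. Regard autocorrelations as elements of $C_0(\Gamma)$. Given unit vectors $e_0,\ldots,e_{n-1}$, set $\psi_n=\max\{0,\varphi_{e_0},\ldots,\varphi_{e_{n-1}}\}$, with $\psi_0=0$.

Since $\psi_n\le1$, Step 1 shows that the bounded sequence $((\psi_n-\varphi_{w_i})^+)_{i\in\mathbb N}$ tends to $0$ pointwise. It therefore tends to $0$ weakly in $C_0(\Gamma)$. Mazur's lemma provides finitely supported convex weights $(c_i)_{i\ge n+2}$ such that $\sum_ic_i\varphi_{w_i}\ge\psi_n-2^{-n}$ on $\Gamma$.

Put $e_n'=\sum_i\sqrt{c_i}\,w_i$. Bounding the cross terms gives

$$\Big|\varphi_{e_n'}-\sum_ic_i\varphi_{w_i}\Big|\le4^{-n-1},\quad\text{and in particular}\quad\big|\|e_n'\|^2-1\big|\le4^{-n-1}.$$

Thus $e_n=e_n'/\|e_n'\|$ satisfies $\varphi_{e_n}\ge\psi_n-2^{1-n}$. The sequence so constructed satisfies (4) with $\varepsilon_n=2^{1-n}$.

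Finally, $[w_k,e_n']\le2^{-n-1}$ for $n\ge k$. Hence $[v,e_n]\to0$ for every $v$ in the closed span of the orbits of the vectors $w_k$. For $v$ orthogonal to this span, $[v,e_n]=0$. So $(e_n)_{n\in\mathbb N}$ is $\mathcal G$-null. $\square$

**Corollary 4.8 (translations)** *Let $d\ge1$.*

- (i) *Let $E=-E\subset\mathbb R^d$ be measurable, and let $\mathcal H$ consist of the real functions in $L^2(\mathbb R^d)$ whose Fourier transforms vanish almost everywhere outside $E$. Translations force strong convergence on $\mathcal H$ if and only if $E$ meets some neighborhood of $0$ in a null set.*
- (ii) *If $A$ and $B$ are translation-equivariant maximal monotone operators on $\ell^2(\mathbb Z^d)$ and $\operatorname{Fix}J_{\gamma A}J_{\gamma B}\ne\varnothing$, then $(x_n)_{n\in\mathbb N}$ in (1) converges in $\ell^p(\mathbb Z^d)$ for every $p\in\left]2,+\infty\right]$. This can fail for $p=2$, even when both resolvents are projectors.*

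*Proof.* Both groups are amenable and both representations are mixing.

(i): Here $\|U_\mu\|$ is the essential supremum of $|\widehat\mu|$ on $E$. If $E$ essentially avoids a neighborhood of $0$, a Gaussian measure gives a spectral gap. Otherwise there is no gap, since $\widehat\mu$ is continuous and $\widehat\mu(0)=1$.

(ii): If $v$ is a canonical basis vector, then $[v,z]=\|z\|_\infty$. Proposition 3.3 thus gives convergence in $\ell^\infty$, and boundedness in $\ell^2$ extends it to every $p>2$. There is no spectral gap by Fact 2.3, so Theorems 4.7 and 4.3(i) give the last assertion. $\square$

**Corollary 4.9 (one symmetry)** *Let $U$ be an orthogonal operator whose complexification has no singular continuous spectrum. The group generated by $U$ forces strong convergence if and only if $\dim\operatorname{Fix}U<+\infty$ and $1$ is not in the absolutely continuous spectrum of $U$.*

*Proof.* Let $\mathcal H=\mathcal H_p\oplus\mathcal H_a$ be the decomposition into pure point and absolutely continuous parts, and let $P$ project onto $\mathcal H_p$. Orbits in $\mathcal H_p$ are relatively compact. Hence, on any finite subset of $\mathcal H_p$, there are arbitrarily large $k$ for which $U^k$ is arbitrarily close to the identity. On $\mathcal H_a$, $U^k\to0$ weakly as $|k|\to+\infty$. It follows that every $U^lP$ is in the weak operator closure of the group.

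Let $(e_n)_{n\in\mathbb N}$ be a ladder. By Lemma 3.2(ii), $(Pe_n)_{n\in\mathbb N}$ satisfies (4). Along a subsequence, $\|Pe_n\|$ converges. Lemma 3.2(iii) then gives a ladder in $\mathcal H_p$ if the limit is positive, and a ladder in $\mathcal H_a$ if it is $0$. In view of Lemma 3.2(i), $\mathcal H$ has a ladder exactly when one of the two summands does.

Apply Theorem 4.4, with Corollary 4.6 on $\mathcal H_p$ and Theorem 4.7 on $\mathcal H_a$. If $1$ is not in the spectrum of $U|_{\mathcal H_a}$, then (8) gives a spectral gap. If it is, approximate eigenvectors show that there is none. $\square$

**Corollary 4.10** *Let $\Gamma$ be a second countable locally compact group.*

- (i) *$\Gamma$ is compact if and only if all its representations without nonzero fixed vectors force strong convergence.*
- (ii) *$\Gamma$ is amenable if and only if all its representations with a spectral gap force strong convergence.*

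*Proof.* The direct implications follow from Corollary 3.7(i), Theorem 3.6, and Fact 2.3.

For the converses, consider the sum of countably infinitely many copies of the regular representation. Fix a nonnegative unit vector of $L^2(\Gamma)$ and let $e_n$ be its copy in the $n$th summand. The sequence $(e_n)_{n\in\mathbb N}$ is $\mathcal G$-null, and $\varphi_{e_n}$ is nonnegative and independent of $n$. It is thus a ladder, and Theorem 4.3 applies. This representation has no nonzero fixed vector if $\Gamma$ is not compact, and it has a spectral gap if $\Gamma$ is not amenable. $\square$

The last representation satisfies $\|U_\mu\|_{\mathrm{ess}}=\|\lambda_\mu\|$ for every $\mu$. The strict inequality in Theorem 3.6 therefore cannot be relaxed, for any such group or measure.
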